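# UNDER ADAM, SAMPLED SOFTMAX CAN BEAT THE EXACT SOFTMAX: RARE TOKENS IN TABULAR LANGUAGE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sampled softmax is usually judged by how closely it imitates exact cross-entropy. Yet head-tail sampled softmax (HTSS) has been reported to beat cross-entropy on rare tokens, an effect its analysis does not explain. We study this in models with one logit per context and token, trained by Adam on i.i.d. data with vanishing step sizes.

We first determine what Adam learns from HTSS in a large-batch, rare-token limit, with the rare logits clipped to a box and the others held at their true values. A token's probability is correct exactly when it is drawn as a negative as often as it occurs as a target. Drawing it more often underestimates it, and the exact softmax gives the lowest estimate of all. In this regime, for any fixed $\beta_1^2<\beta_2$ and small enough $\varepsilon$, HTSS can beat cross-entropy by an arbitrarily large factor in perplexity while scoring $O(\sqrt V)$ of $V$ tokens. Under the same conditions, no static proposal calibrates a token whose rate differs fourfold between two contexts.

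Resampling the target, with separate draws for each position, removes this obstruction. Adam then converges almost surely to the true distribution from as few as two tail candidates, with no limit, clipping or frozen logits. We also prove that an unbiased gradient must nearly double a rare token's variance to cancel Adam's drift over a range of $\varepsilon$, and that doubling suffices.

## 1 INTRODUCTION

The output layer is a large part of the cost of training a small language model with a large vocabulary. HTSS (Anonymous, 2026) reduces this cost by summing a head of frequent tokens exactly and importance-sampling the tail. Its theory bounds the distance to the cross-entropy (CE) gradient. On that view, the best possible outcome at matched steps is a tie.

One of its measurements points elsewhere. On GPT-2 at matched steps, with token frequencies $f$ and a tail proposal proportional to $\sqrt f$, HTSS improves on CE's perplexity by 6–18% on the four rarest deciles. The proposal $f^{0.25}$ loses this gain, and the proposal $f$ raises it to 39% on the rarest decile. The authors note that their consistency result does not characterize this tilt.

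We identify a mechanism that produces such a tilt. Under CE, a rare token receives an occasional large push upward and a tiny push downward at every other step. Adam normalizes by recent gradient sizes, so it discounts the large pushes, and the token is underestimated. Sampling gathers the tiny pushes into occasional large ones, which Adam also discounts. When the two kinds arrive equally often, the distortions cancel.

**Contributions.** Results (i)–(iii) hold in the rare-token limit of §3.2.

(i) We find the distribution Adam learns from HTSS, and prove that every finite sampling rate gives a rare token more probability than CE does. For long optimizer memory and vanishing $\varepsilon$, we determine the tilt of sufficiently rare tokens up to absolute constants (§4.1).

(ii) We construct a language on which unmodified HTSS beats CE at matched steps, by a perplexity factor that is unbounded as $\varepsilon\to0$ (§4.2).

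(iii) We show that tuning the head, proposal and number of draws cannot calibrate one token in two contexts where its rates differ fourfold (§4.2).

(iv) We prove that a resampled variant makes Adam exactly consistent in every finite tabular model. We also give a variance lower bound that is tight for rare tokens (§4.3).

## 2 RELATED WORK

**Sampled softmax.** HTSS builds on importance-sampled training (Bengio & Senécal, 2008) and complementary-sum sampling (Botev et al., 2017). Existing analyses measure the bias of the loss or gradient relative to CE (Rawat et al., 2019; Pu et al., 2026), and Lin et al. (2025) show that some bias is unavoidable. That bias vanishes in our limit, while the effect we study remains.

**Bias of Adam.** Reddi et al. (2018) showed that rare large gradients can make Adam (Kingma & Ba, 2015) miss the optimum. Our drift is the Adam vector field of Dereich & Jentzen (2024). Dereich et al. (2025) prove, for quadratic problems with two-point data, that Adam reaches the minimizer exactly when the data are symmetric. Our Proposition 6 covers every bounded gradient law, but assumes zero drift over a range of $\varepsilon$. Adding noise to restore symmetry has been used for sign-based methods (Chen et al., 2020).

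**Rare tokens.** The closest work is Kar (2026), who shows that adaptive optimizers underestimate rare tokens under CE and computes the RMSProp fixed point for periodic arrivals. That failure of CE is our baseline, and we do not claim it. We treat random arrivals, momentum and sampled negatives, and we determine when sampling repairs the failure. Other work on rare tokens changes the optimizer (Stollenwerk & Stollenwerk, 2025) or thresholds the negatives (Turumtaev, 2026).

**Resampling.** The update of §3.3 is one-step contrastive divergence (Hinton, 2002) with a conditional importance sampling kernel. Olmin et al. (2024) show that averaging over its last random choice gives ranking NCE, and Yair & Michaeli (2021) study the time-reversal symmetry of contrastive divergence. The kernel and its reversibility are known. Our contribution is that keeping the random choice makes Adam globally convergent in tabular models. Our variance bound is related to that of Kagan et al. (1999), who symmetrize a Bernoulli variable with independent noise. We allow dependent noise.

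## 3 METHOD

**Notation.** There are finitely many contexts, each with a strictly positive next-token distribution and its own vector of $V$ logits. Each step draws $n$ i.i.d. context–target pairs and sums their losses. Different contexts share no parameters, so we usually fix one. We write $\pi>0$ for its probability, $p^*$ for its true distribution, and $p=\mathrm{softmax}(s)$ for the model. Let $A_c$ count the positions with this context and target $c$. Its mean is $\lambda_c=n\pi p^*_c$.

**Negative sets.** HTSS splits the vocabulary into a head $H$ and a tail $T$. It takes $M$ i.i.d. draws from a full-support proposal $q$ on $T$, shared by the batch. Token $c\in T$ is drawn $B_c$ times, with mean $\mu_c=Mq_c$. Put $\omega_c=B_c/\mu_c$ on $T$ and $\omega_c=1$ on $H$. The loss at target $t$ is

$$-s_t+\log\Big(e^{s_t}+\sum_{c\ne t}\omega_ce^{s_c}\Big).$$

The step's gradient is therefore

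$$g_c=-A_c\Big(1-\frac{p_c}{z_c}\Big)+\omega_cp_c\sum_{t\neq c}\frac{A_t}{z_t},\qquad z_t=p_t+\sum_{c\ne t}\omega_cp_c. \tag{1}$$

The *sampling ratio* of a tail token is $k_c=\mu_c/\lambda_c$. We set $k_c=\infty$ on $H$. CE is the case $T=\emptyset$.

### 3.1 ADAM'S DRIFT

Let $\beta_1\in[0,1)$, $\beta_2\in(0,1)$, $\delta=1-\beta_2$ and $\varepsilon>0$. In each coordinate, starting from $m_0=v_0=0$, step $i$ of Adam sets

$$m_i=\beta_1m_{i-1}+(1-\beta_1)g_i,\qquad v_i=\beta_2v_{i-1}+\delta g_i^2,\qquad s_{i+1}=s_i-\eta_i\frac{m_i}{\sqrt{v_i}+\varepsilon}.$$

The step sizes are deterministic and positive, with $\sum\eta_i=\infty$ and $\sum\eta_i^2<\infty$.

For i.i.d. copies $g^{(j)}$ of a bounded variable $g$, define the *drift*

$$D(g)=\mathbb E\,\frac{m}{\sqrt v+\varepsilon},\qquad m=\sum_{j\ge0}\alpha_jg^{(j)},\qquad v=\delta\sum_{j\ge0}\beta_2^j(g^{(j)})^2, \tag{2}$$

where $\alpha_j=(1-\beta_1)\beta_1^j$. We write $D_c(s)$ for the drift of $g_c$ at fixed logits $s$. A gradient with a symmetric law has zero drift.

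### 3.2 THE RARE-TOKEN LIMIT

We consider a sequence of problems with fixed context probabilities and $n\to\infty$. The vocabulary, $p^*$, $H$, $q$ and $M$ may vary along it.

Each problem has a set $R$ of rare tokens. Their logits are trained and kept, by clipping, in the box $|s_c-\log p^*_c|\le L$, where $L$ is constant. All other logits are fixed at $\log p^*_c$. If just one token lies outside $R$, this is the usual reference-class parametrization.

Let $a_c=\lambda_c/\delta$, the expected number of occurrences within Adam's memory. We hold $\bar\varepsilon=\varepsilon/\sqrt\delta$ constant. For a constant $\Lambda\ge1$, we assume the following in each context.

**(A1)** Either $\beta_1,\beta_2$ are fixed (*fixed memory*), or $\delta\to0$ and $(1-\beta_1)/\delta\to\tau\in[2,\infty]$ (*long memory*).

**(A2)** $\max_{c\in R}\lambda_c\to0$; $a_c\le\Lambda$ on $R$; $k_c\ge1/\Lambda$ for all $c$; and $p^*(H\setminus R)\ge1/2$.

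The limit involves three independent variables.

- $J$ has the limiting law of $\beta_2^j$ when $j$ is drawn with probability $\alpha_j$. With long memory, $\Pr(J\le x)=x^\tau$ on $[0,1]$, and $J=1$ if $\tau=\infty$.
- $X=\sum_ue^{-u}$, summed over the points of a Poisson process of rate $a$ on $(0,\infty)$. This is a generalized Dickman variable (Penrose & Wade, 2004), with mean $a$.
- $Y$ is the same sum at rate $b=ak$.

For a trial ratio $r=p_c/p_c^*$, set

$$\gamma=r/k,\qquad S=X+\gamma^2Y,\qquad \psi(x)=\frac1{\sqrt x+\bar\varepsilon}.$$

When $k=\infty$, set $\gamma=0$ and $S=X$. The rescaled drift converges to

$$F(r;a,k)=r\,\mathbb E\,\psi(\gamma^2J+S)-\mathbb E\,\psi(J+S) \tag{3}$$

(Lemma 3). This function is strictly increasing in $r$. Let $r^\star(a,k)$ be its zero, or $\infty$ if it has none, and put $r^\star_c=r^\star(a_c,k_c)$. Our last assumption holds automatically if $k_c\ge1$ on $R$.

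**(A3)** $r_c^\star\le\Lambda$ on $R$, and $\sum_{c\in R}r_c^\star p_c^*\le1/2$.

### 3.3 RESAMPLING THE TARGET

*Resampled HTSS* does the following independently at each position.

1. Fill $M$ slots with i.i.d. draws from $q$. If the target $t$ is in the tail, overwrite a uniformly chosen slot with $t$.
2. Form the weights $\omega$ from these slots, and draw one token $t'$ with probability proportional to $\omega_{t'}e^{s_{t'}}$.
3. Use $\nabla s_{t'}-\nabla s_t$ as the gradient.

With an empty tail, there are no slots and $t'$ is drawn from the full softmax.

## 4 RESULTS

Formal statements and proofs are in App. A.

### 4.1 WHAT ADAM LEARNS

**Takeaway.** Under (A1)–(A3), with a large enough box, Adam learns $p_c\approx r_c^\star p_c^*$ (Prop. 2). Moreover (Prop. 1),

$$r^\star(a,\infty)<r^\star(a,k)<r^\star(a,1)=1\qquad\text{for }1<k<\infty. \tag{4}$$

**The exact softmax is the worst choice with $k\ge1$.** Every finite sampling ratio of at least one improves on it, token by token and in the loss of the limiting distribution. The simplest case is RMSProp ($\beta_1=0$) with $a=0$. There Eq. (3) gives $r^\star=\bar\varepsilon/(\bar\varepsilon+1-1/k)$ for $k\geq1$.

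**Adam restores a $\log q$ offset and amplifies it.** Take long memory, $0<a\le1/4$ and $1\le k<\infty$, and let $\bar\varepsilon\to0$. Then

$$\log r^\star=-\Big(\frac1{2a}-1\Big)\log\frac{\sigma(ak)}{\sigma(a)}+O(1),\qquad \sigma(b)=b\,\mathbb E(J+Y)^{-1/2}, \tag{5}$$

where $Y$ has rate $b$ and the $O(1)$ term is bounded by an absolute constant (Prop. 3). For bounded $k$ and small $a$, this says $r^\star\asymp k^{1-1/(2a)}$. Since $k\propto q_c/p_c^*$, the proposal reappears in the learned logits even though the loss corrects for it.

**The predicted ordering agrees with the GPT-2 measurements.** Those runs take 262,144 draws and 524,288 targets per step, and the tail holds 28% of the mass. In a unigram approximation, $q\propto f$ gives $k\approx1.8$ throughout the tail. Flatter proposals move the rarest tokens toward $k=\infty$, and hence toward CE. This is qualitative agreement only. A direct test would be to raise $\varepsilon$, which sends all the ratios in Eq. (4) to one.

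### 4.2 HOW FAR HTSS CAN GO

**Setup.** We use the rare-token limit with any fixed $\beta_1^2<\beta_2$. Write

$$\nu=\mathbb EJ^{-1/2}=\frac{1-\beta_1}{1-\beta_1/\sqrt{\beta_2}}.$$

**Takeaway.** As $\varepsilon\to0$, both HTSS's best-case advantage and its worst-case miscalibration are unbounded.

**HTSS can win at matched steps.** Take one common token and a flat tail. HTSS with the $\sqrt f$ proposal and about $\sqrt V/2$ candidates approaches the optimal perplexity. CE is worse by a factor of at least $(2\bar\varepsilon\nu)^{-1/2}$ in the limit (Cor. 1). This factor exceeds 4 for $(\beta_1,\beta_2)=(0.9,0.95)$ and $\varepsilon=5.2\times10^{-3}$. That $\varepsilon$ corresponds to $10^{-8}$ on a loss averaged over 524,288 tokens.

**No static proposal suffices.** The number of draws $\mu_c$ is common to all contexts, but $\lambda_c$ is not. Suppose the trained token has rates differing fourfold between two contexts. For small $\varepsilon$, every configuration satisfying (A2) then misestimates it by an arbitrarily large factor in one of them (Prop. 4).

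### 4.3 REMOVING THE BIAS, AND ITS PRICE

**Takeaway.** With resampling, Adam converges almost surely to $p^*$ in every finite tabular model, with all logits trained and none clipped. This holds for every head, full-support proposal, batch size, $\beta_1,\beta_2,\varepsilon$ as in §3.1, and $M\ge2$ (Prop. 5).

**Doubling the variance is essentially necessary.** Consider a single context, and a bounded estimator that is unbiased for the batch's CE gradient. If its drift at $p^*$ vanishes over an interval of $\varepsilon$, its variance is at least $2(1-\lambda_c)$ times that of CE. Resampling with an empty tail attains the factor 2 (Prop. 6).

At hidden width $d$, that variant needs $2Vd+O(V+d)$ output-layer FLOPs per position, because its backward pass touches two rows. To leading order, this is the cost of HTSS scoring a third of the vocabulary.

## 5 CONCLUSION

Exact cross-entropy does not bound what sampled softmax can achieve under Adam. In the rare-token limit, sampling at the data's own rate cancels an optimizer bias that the exact softmax maximizes. A static proposal cannot match that rate in every context, but resampling removes the bias in all tabular models.

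**Limitations.** We ran no experiments, and we do not prove that this mechanism causes the GPT-2 tilt. We do not explain HTSS's deficit on the most frequent decile. Our convergence results assume independent positions and no weight decay, and give no rate. The rare-token results fix at least one logit, which matters because Adam depends on the parametrization. Proposition 5 needs separate tail draws for each position, or an empty tail. The separation concerns Adam; it does not apply to optimizers that minimize CE consistently.

## A THEORY

App. A.1 reduces statements about Adam's iterates to the sign of its drift. App. A.2 computes that drift for HTSS, App. A.3 sizes the tilt, and App. A.4 proves the separation and the lower bound for static proposals. App. A.5 treats resampling and its price.

### A.1 FROM DRIFT TO ITERATES

Here the problem is fixed. Each gradient we use has the form $g(s,\xi)$, with fresh i.i.d. randomness $\xi$ at each step, and satisfies

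$$\|g\|_\infty\le n,\qquad \mathbb E\|g(s,\xi)-g(s',\xi)\|\le C\|s-s'\|. \tag{6}$$

For HTSS this holds because log-sum-exp has a bounded Hessian. For resampling, draw $t'$ by inverting its distribution function, whose values are Lipschitz in $s$.

The first lemma is a standard averaging argument (Kushner & Yin, 2003).

**Lemma 1** (averaging). *Let $u_i=m_i/(\sqrt{v_i}+\varepsilon)$ and $\theta>0$. Almost surely, in every coordinate, for all large $i_0$ and all $i_1>i_0$,*

$$\Big|\sum_{i_0\le i<i_1}\eta_i\big(u_i-D(s_i)\big)\Big|\le\theta+\theta\sum_{i_0\le i<i_1}\eta_i.$$

*Proof.* Discarding all but the last $w$ gradients changes $m$ by at most $n\beta_1^w$ and $\sqrt v$ by at most $n\beta_2^{w/2}$. Choose $w$ so that this changes $u_i$ and $D$ by at most $\theta/3$. The truncated update is Lipschitz in its $w$ gradients.

Since $|u_i|\le n/\varepsilon$, the logits move by $o(1)$ over $w$ steps, uniformly in the history. Let $\mathcal F_i$ be the history before step $i$. Using Eq. (6) to freeze the logits over the window gives

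$$\big|\mathbb E[u_i\mid\mathcal F_{i-w+1}]-D(s_i)\big|\le\theta\quad\text{for large }i.$$

Along each residue class modulo $w$, the terms $\eta_i(u_i-\mathbb E[u_i\mid\mathcal F_{i-w+1}])$ are martingale differences with summable variances. Their sums converge almost surely, which proves the claim. □

**Lemma 2** (maximum principle). *Fix a vector $s^\circ$, inside the box if there is one. Put $y=s-s^\circ$ on the trained coordinates of one context, and let $\zeta,\theta_0,d_0>0$.*

*(a) Suppose $D_c(s)\ge d_0$ whenever $\max y>\zeta$ and $y_c\ge\max y-\theta_0$. Then $\limsup_i\max y\le\zeta$ almost surely. The mirror statement holds for $\min y$.*

*(b) Suppose there is no box. Suppose that, whenever $\max y-\min y>\zeta$, we have $D_c\ge d_0$ for $y_c\ge\max y-\theta_0$ and $D_c\le-d_0$ for $y_c\le\min y+\theta_0$. Then $\limsup_i(\max y-\min y)\le\zeta$ almost surely.*

*Proof.* Take $0<\theta<\min(\theta_0/3,d_0/2,\zeta/4)$. Consider a late stretch of steps, starting at $i_0$, during which the quantity in question exceeds $\zeta$. Set

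$$\tilde y_{c,i}=y_{c,i}-\max_{c'}y_{c',i_0}+\frac{d_0}2\sum_{i_0\le l<i}\eta_l.$$

Each $\tilde y_c$ starts at or below zero. For large $i_0$, one step changes it by at most $\theta$.

Suppose $\tilde y_c$ is the first coordinate to reach $3\theta$ during the stretch. Just after its last visit to $(-\infty,0]$, it is at most $\theta$. From then until it reaches $3\theta$, it is within $3\theta$ of the maximum, so $D_c\ge d_0$. In case (a), we also have $y_c>\zeta-3\theta>\theta$ at these times, so clipping can only lower it. Lemma 1 now bounds its final value by $2\theta$, a contradiction.

Thus, along the stretch, $\max y$ is at most its initial value plus $3\theta-\frac{d_0}2\sum_l\eta_l$. In case (b), the mirror bound holds for $\min y$. Since $\sum\eta_l=\infty$, every such stretch ends. Each later stretch starts at $\zeta+o(1)$ and rises by at most $6\theta$. Let $\theta\to0$ along a sequence. □

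### A.2 THE RARE-TOKEN LIMIT

We have $\psi(y)=\int_0^\infty e^{-u\bar\varepsilon}e^{-u\sqrt y}\,du$, and $e^{-u\sqrt y}$ is the Laplace transform of a positive stable law. Hence

$$\psi(y)=\int_0^\infty e^{-xy}\,\Psi(dx) \tag{7}$$

for a positive measure $\Psi$ of mass $1/\bar\varepsilon$.

**Proposition 1** (the tilt). *For $\bar\varepsilon>0$, $F$ is jointly continuous in $r\ge0$, $a\ge0$ and $k\in(0,\infty]$. It is strictly increasing in $r$ and negative at $r=0$. Moreover:*

*(a) $r^\star<1$, $r^\star=1$ or $r^\star>1$ according as $k>1$, $k=1$ or $k<1$.*

*(b) $r^\star(a,k)>r^\star(a,\infty)$ for every finite $k$.*

*Proof.* The function $\psi$ is bounded and continuous, and the laws of $X$ and $Y$ are continuous in their rates. Also $\mathbb E\gamma^2Y=r^2a/k\to0$ as $k\to\infty$. This gives continuity, and clearly $F(0)<0$.

For $k=\infty$, $F$ is affine in $r$ with positive slope. For finite $k$,

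$$F=k\,\mathbb E\frac1{\sqrt{J+Y+X/\gamma^2}+\bar\varepsilon/\gamma}-\mathbb E\frac1{\sqrt{J+X+\gamma^2Y}+\bar\varepsilon}, \tag{8}$$

which is strictly increasing in $\gamma=r/k$.

(a) $F(1)=\mathbb E[\psi(J/k^2+S)-\psi(J+S)]$ has the sign of $k-1$.

(b) We may assume $r^\star<\infty$. Let $\ell(y)=\mathbb E\psi(y+X)$. It is strictly decreasing. By Eq. (7) it is a Laplace transform, hence log-convex, so $\ell(x+y)\ell(0)\ge\ell(x)\ell(y)$. At the zero of $F$, independence of $J$ and $Y$ gives

$$r^\star=\frac{\mathbb E\,\ell(J+\gamma^2Y)}{\mathbb E\,\ell(\gamma^2J+\gamma^2Y)}>\frac{\mathbb E\,\ell(J+\gamma^2Y)}{\mathbb E\,\ell(\gamma^2Y)}\ge\frac{\mathbb E\,\ell(J)}{\ell(0)}=r^\star(a,\infty).\qquad\square$$

**Lemma 3** (limiting drift). *Under (A1) and (A2), uniformly over $c\in R$ and $s$ in the box,*

$$\frac{\sqrt\delta}{\lambda_c}D_c(s)-F(p_c/p_c^*;a_c,k_c)\to0.$$

*Proof.* In the box, every $p_c/p_c^*$ lies in $[e^{-2L},e^{2L}]$. By compactness and continuity of $F$, it suffices to treat sequences with $p_c/p^*_c\to r$, $a_c\to a$ and $k_c\to k$. We drop the subscript from $g_c,A_c,B_c,\lambda_c$. Constants $C$ may depend on $L,\Lambda,\pi$.

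*Removing the normalizer.* We have $z_t\ge p(H\setminus R)\ge e^{-L}/2$ and $\mathbb Ez_t=1$. One draw contributes at most $\max_{c'\in T}p_{c'}/\mu_{c'}\le C/n$ to $z_t$, and

$$\operatorname{Var}z_t\le\sum_{c'\in T}p_{c'}^2/\mu_{c'}\le C/n.$$

For $c\in T$, weighting a symmetric function of the draws by $\omega_c$ is the same as conditioning the first draw to be $c$. This moves $z_t$ by at most $C/n$. So, whether $c$ is in the head or the tail,

$$\mathbb E[\omega_c|z_t-1|]\le C/\sqrt n.$$

Put $N=n\pi p_c\omega_c$. By Eq. (1),

$$|g-(N-A)|\le CAp_c+\omega_cp_c\Big(C\sum_tA_t|z_t-1|+\Big|\sum_{t\ne c}A_t-n\pi\Big|\Big).$$

The targets are independent of the draws, and $p_c\le C\lambda/n$. Therefore $\mathbb E|g-(N-A)|\le C\lambda/\sqrt n$. In particular, $\mathbb E|g|\le C\lambda$.

*One step.* We claim that, uniformly for $x\ge0$ in bounded sets,

$$\chi_n(x):=\lambda^{-1}\mathbb E[ge^{-xg^2}]\to re^{-x\gamma^2}-e^{-x},$$

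$$\kappa_n(x):=\lambda^{-1}\mathbb E[1-e^{-xg^2}]\to\kappa(x):=1-e^{-x}+k(1-e^{-x\gamma^2}).$$

The last term is read as zero if $k=\infty$. Both integrands are uniformly Lipschitz in $g$ and vanish at zero, so we may replace $g$ by $N-A$.

If $k<\infty$, then $N=(\gamma+o(1))B$. The outcomes $(A,B)=(1,0)$ and $(0,1)$ have probabilities $\lambda(1+o(1))$ and $k\lambda(1+o(1))$. Also $\mathbb E[A+B;\,A+B\ge2]=O(\lambda^2)$. This gives both limits.

If $k=\infty$, then $\mathbb EN=(r+o(1))\lambda$ and $\mathbb EN^2\le C\lambda(\lambda+1/k_c)=o(\lambda)$. Use $1-e^{-u}\le\min(u,\sqrt u)$. The event $A=0$ contributes $r+o(1)$ to $\chi_n$ and $o(1)$ to $\kappa_n$. The event $A=1$ contributes $-e^{-x}+o(1)$ and $1-e^{-x}+o(1)$. The event $A\ge2$ contributes $o(1)$ to both. This proves the claim.

For all $x\geq 0$, we also have $|\chi_n(x)|\le C$ and $\kappa_n(x)\le C\sqrt x$.

*All steps.* Equations (2) and (7) and independence give

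$$\frac{\sqrt\delta}{\lambda}D_c=\int\Psi(dx)\sum_j\alpha_j\,\chi_n(x\beta_2^j)\prod_{l\ne j}\big(1-\lambda\kappa_n(x\beta_2^l)\big). \tag{9}$$

Fix $x$. If $a=0$, then $\lambda\sum_l\kappa_n(x\beta_2^l)\le C\sqrt x\,\lambda/\delta\to0$. If $a>0$, then $\delta\to0$, and this is a dominated Riemann sum with limit $a\int_0^\infty\kappa(xe^{-u})\,du$.

Each factor of the product is $1-O(\lambda)$. So in both cases the product tends, uniformly in $j$, to

$$\exp\Big(-a\int_0^\infty\kappa(xe^{-u})\,du\Big)=\mathbb Ee^{-xS},$$

where the equality is the Laplace functional of a Poisson process. By dominated convergence, Eq. (9) tends to

$$\int\Psi(dx)\,\mathbb E\big[(re^{-x\gamma^2J}-e^{-xJ})e^{-xS}\big]=F(r;a,k).\qquad\square$$

**Proposition 2** (what Adam learns). *Assume (A1)–(A3), with $L$ large enough in terms of $\Lambda$, $\bar\varepsilon$ and the law of $J$. Let $p^\circ$ be the distribution equal to $r^\star_cp^*_c$ on $R$ and proportional to $p^*$ elsewhere. For every $\zeta>0$, every sufficiently late problem in the sequence satisfies*

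$$\limsup_{i\to\infty}\ \max_c\big|\log(p_{c,i}/p_c^\circ)\big|\le2\zeta\quad\text{almost surely}.$$

*Proof.* The pairs $(a,k)\in[0,\Lambda]\times[1/\Lambda,\infty]$ with $F(\Lambda;a,k)\ge0$ form a compact set. By Proposition 1, $r^\star$ is continuous and positive on it. The logits representing $p^\circ$ satisfy $|s_c^\circ-\log p_c^*|\le|\log r_c^\star|+\log2$. They therefore lie in the box for large $L$.

Put $y=s-s^\circ$, which is zero outside $R$. Then

$$p_c/p^\circ_c=e^{y_c}\Big/\sum_{c'}p^\circ_{c'}e^{y_{c'}},\qquad p^\circ(R)\le1/2.$$

If $\max y>\zeta$ and $y_c\ge\max y-\theta_0$, this ratio is at least $2e^{-\theta_0}/(1+e^{-\zeta})$. If $\min y<-\zeta$ and $y_c\le\min y+\theta_0$, it is at most $2e^{\theta_0}/(1+e^{\zeta})$.

Choose $\theta_0$, depending only on $\zeta$, so that the first bound exceeds one and the second is below one. By compactness, $F$ is then uniformly positive in the first case and uniformly negative in the second. Lemma 3 transfers these signs to $D_c$. The bounds are uniform over the finitely many coordinates of any one late problem.

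Lemma 2(a) gives $\limsup_i\|y\|_\infty\le\zeta$. Finally, $|\log(p_c/p_c^\circ)|\le2\|y\|_\infty$. □

*Remark 1* (total loss). View the cross-entropy of $p^\circ$ as a function of the ratios $(r_c)_{c\in R}$. Its derivative in $r_c$ is

$$p_c^*\Big(\frac{1-p^*(R)}{1-\sum_{c'\in R}r_{c'}p^*_{c'}}-\frac1{r_c}\Big).$$

This is negative when all ratios are at most one and $r_c<1$. So if $1\le k_c<\infty$ on $R$, Proposition 1 shows that HTSS's $p^\circ$ has strictly lower loss than CE's.

### A.3 THE SIZE OF THE TILT

**Proposition 3** (closed form). *With long memory, $a>0$ and $0<k<\infty$, the limit $r_0(a,k)=\lim_{\bar\varepsilon\to0}r^\star(a,k)$ exists, and $r_0(a,k)\,r_0(ak,1/k)=1$. If $a\le1/4$ and $k\ge1$, then*

$$r_0(a,k)\asymp\big(\sigma(a)/\sigma(ak)\big)^{\frac1{2a}-1}.$$

*Also $\sigma(b)\asymp b/\sqrt{1+b}$ for all $b>0$. All implied constants are absolute.*

*Proof. The limit.* Since $\tau\ge2$, we have $\mathbb EJ^{-3/2}\le4$. As $\bar\varepsilon\to0$, $F$ converges pointwise to Eq. (8) at $\bar\varepsilon=0$. Because $X>0$ almost surely, that function is continuous, strictly increasing, and negative near $r=0$. For $k\ge1$ it is nonnegative at $r=1$, so it has a zero $r_0\le1$.

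With $b=ak$, the equation for the zero is $P=Q$, where

$$P=b\,\mathbb E(J+Y+X/\gamma^2)^{-1/2},\qquad Q=a\,\mathbb E(J+X+\gamma^2Y)^{-1/2}.$$

The substitution $(a,b,\gamma)\mapsto(b,a,1/\gamma)$ exchanges $P$ and $Q$. This gives the zero for $k<1$ and the reciprocal identity. Strict monotonicity gives $r^\star\to r_0$.

*Moments.* Put $G=J+Y$. We claim that

$$\mathbb EG^{-1/2}\ge(1+b)^{-1/2},\qquad \mathbb EG^{-3/2}\le32(1+b)^{-3/2}. \tag{10}$$

The first bound is Jensen's inequality. For $b\le3$, the second follows from $G\ge J$. For $b>3$, use $(1-e^{-u})/u\ge1/(1+u)$ to obtain

$$\mathbb Ee^{-xY}=\exp\Big(-b\int_0^x\frac{1-e^{-u}}u\,du\Big)\le(1+x)^{-b}.$$

Then

$$\mathbb EY^{-2}=\int_0^\infty x\,\mathbb Ee^{-xY}\,dx\le\frac1{(b-1)(b-2)}\le\frac8{(1+b)^2},$$

and Jensen's inequality finishes the claim. Equation (10) also gives $\sigma(b)\asymp b/\sqrt{1+b}$.

Now assume $a\le1/4$ and $k\ge1$. At the zero, $\gamma\le1$ and $\gamma^2b=\gamma r_0a\le a$. Write $x\approx y$ when $|\log(x/y)|\le Ca$ for an absolute constant $C$.

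*Estimating $Q$.* By convexity,

$$0\le\sigma(a)-Q\le\tfrac a2\,\gamma^2b\;\mathbb EJ^{-3/2}\le2a^2.$$

Since $\sigma(a)\ge a/\sqrt{1+a}$, this gives $Q\approx\sigma(a)$.

*Estimating $P$.* Splitting off the first Poisson point gives $X=\Theta(1+X')$. Here $\Pr(\Theta\le x)=x^a$ on $[0,1]$, and $X'$ is a copy of $X$ independent of $\Theta$. Let $I(w)=\mathbb E(1+X/w)^{-1/2}$. Since $X\ge\Theta$,

$$I(w)\le\int_0^\infty ax^{a-1}\min\big(1,\sqrt{w/x}\big)\,dx=\frac{w^a}{1-2a}.$$

For $w\le1$, the law of $X/w$ given $\Theta\le w$ is the law of $X$. Since $I$ is increasing, it follows that for all $w>0$,

$$I(w)\ge\min(w,1)^aI(1)\ge(1+1/w)^{-a}(1+a)^{-1/2}.$$

Let $\tilde{\mathbb E}$ denote expectation under the law of $G$ reweighted by $G^{-1/2}$ and normalized. Then $P=\sigma(b)\,\tilde{\mathbb E}I(\gamma^2G)$. By Eq. (10) and Jensen's inequality, $\tilde{\mathbb E}G\le1+b$ and $\tilde{\mathbb E}G^{-1}\le32/(1+b)$.

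Put $w_0=\gamma^2(1+b)\le2$. Applying Jensen's inequality to each bound on $I$ gives

$$(w_0/34)^a(1+a)^{-1/2}\le P/\sigma(b)\le w_0^a/(1-2a).$$

Thus $P\approx\sigma(b)w_0^a$.

The equation $P=Q$ now yields $\gamma\sqrt{1+b}\asymp(\sigma(a)/\sigma(b))^{1/(2a)}$. The result follows from

$$r_0=\gamma b/a\asymp\gamma\sqrt{1+b}\;\sigma(b)/\sigma(a).\qquad\square$$

*Remark 2* (bounded $k$). Convexity gives $0\le\mathbb EJ^{-1/2}-\sigma(b)/b\le2b$. So when $k\ge1$ and $ak\le1/4$, we have $\log r_0=(1-\frac1{2a})\log k+O(k)$.

### A.4 THE SEPARATION AND THE LOWER BOUND

In this subsection, $\beta_1^2<\beta_2$ are fixed. Then $\nu<\infty$, and $a_c\to0$ uniformly on $R$.

**Corollary 1** (HTSS beats CE). *Take one context and even $n$. Let one token have probability $1/2$, and let $R$ consist of $n^2$ further tokens of equal probability. Run HTSS with $T=R$, $q\propto\sqrt{p^*}$ and $M=n/2$. Run CE with the same optimizer and the same sufficiently large box.*

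*Fix $\varepsilon,\zeta>0$. For all large $n$, almost surely at all late steps, HTSS's perplexity is at most $e^\zeta$ times the optimum. CE's is at least $e^{-\zeta}(2\bar\varepsilon\nu)^{-1/2}$ times the optimum.*

*Proof.* On $R$, $\lambda_c=\mu_c=1/(2n)$, so (A1)–(A3) hold for both methods. HTSS has $k_c=1$, so its $p^\circ$ is $p^*$. For CE, $r_c^\star$ tends to

$$r=r^\star(0,\infty)=\bar\varepsilon\,\mathbb E\psi(J)\le\bar\varepsilon\nu.$$

The excess loss of its $p^\circ$ therefore tends to $-\frac12\log(r(2-r))\ge-\frac12\log(2\bar\varepsilon\nu)$. Apply Proposition 2. □

**Proposition 4** (no static proposal suffices). *For every $C_0>1$ there is $\varepsilon_0>0$ such that the following holds whenever $\varepsilon\le\varepsilon_0$ and $L\ge\log(2C_0)$. Let $R=\{c\}$, and let $h,h'$ be contexts with $\lambda_{h',c}\ge4\lambda_{h,c}$. Choose any heads, proposals and numbers of draws satisfying (A2). In every sufficiently late problem, almost surely at all late steps,*

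$$p(c\mid h)\le p^*(c\mid h)/C_0\qquad\text{or}\qquad p(c\mid h')\ge C_0\,p^*(c\mid h').$$

*Proof.* The two contexts share their draws. Hence either $k_{h,c}\ge2$ or $k_{h',c}\le1/2$. The first case includes $c\in H$.

The function $F(r;0,k)=r\,\mathbb E\psi(r^2J/k^2)-\mathbb E\psi(J)$ increases in both $r$ and $k$. For fixed $r>0$ and finite $k$, it tends to $(k-1)\nu$ as $\bar\varepsilon\to0$. So for small $\varepsilon$,

$$F(r;0,k)\ge\nu/2\quad\text{if } r\ge1/(2C_0)\text{ and }k\ge2,$$

$$F(r;0,k)\le-\nu/4\quad\text{if } r\le2C_0\text{ and }k\le1/2.$$

Since $p_c^*\to0$, we have $p_c/p_c^*=(1+o(1))\exp(s_c-\log p_c^*)$ uniformly in the box.

In the first case, apply Lemma 3 and Lemma 2(a) in context $h$, with $s_c^\circ=\log p_c^*-\log(3C_0/2)$ and small $\zeta$. In the second, apply the mirror statement in context $h'$, with $s_c^\circ=\log p_c^*+\log(3C_0/2)$. □

### A.5 RESAMPLING AND ITS PRICE

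This subsection uses none of (A1)–(A3).

**Proposition 5** (exact consistency). *Run Adam with resampled HTSS in any finite tabular model, with $M\ge2$ or $T=\emptyset$. Train all logits without clipping. From any initial logits, $p\to p^*$ almost surely in every context.*

*Proof. Flows.* Given the target $t$, the slots $(c_1,\dots,c_M)$ have probability $\omega_t\prod_lq_{c_l}$, whether $t$ is in the head or the tail. So one position has the given context, target $c$ and resampled token $c'$ with probability

$$\Phi_{cc'}=\pi\,p_c^*\,p_{c'}\,\mathbb E_q\Big[\frac{\omega_c\omega_{c'}}{\sum_x\omega_xp_x}\Big], \tag{11}$$

where $\mathbb E_q$ is over i.i.d. slots. With $y=s-\log p^*$, this gives $\Phi_{cc'}=\Phi_{c'c}\,e^{y_{c'}-y_c}$.

Suppose $y_c\ge\max y-1$. Then $p_c\ge e^{-1}(\min p^*)\max p$. Whatever the target, at least one slot is drawn freely, so $\omega_c\ge1/M$ with probability at least $\min q$. Also $\sum_x\omega_x\le|H|+1/\min q$. Hence $\Phi_{c'c}\ge\phi_0$ for every $c'$, where $\phi_0>0$ does not depend on $s$. For an empty tail, the same conclusion follows directly from Eq. (11).

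*Mean gradient.* The coordinate $g_c$ is a sum of $n$ i.i.d. variables in $\{-1,0,1\}$. The probabilities $\phi_\pm$ of the values $\pm1$ satisfy

$$\phi_+-\phi_-=\sum_{c'}\Phi_{c'c}(1-e^{y_{c'}-y_c})=-\sum_{c'}\Phi_{cc'}(1-e^{y_c-y_{c'}}).$$

Suppose $\max y-\min y>\zeta$, and let $\theta_0\le\min(1,\zeta/2)$. If $y_c\ge\max y-\theta_0$, isolate a minimizer of $y$ in the first sum. This gives

$$\phi_+-\phi_-\ge\phi_0(1-e^{-\zeta/2})-(e^{\theta_0}-1)=:d_1,$$

which is positive for small $\theta_0$. If $y_c\le\min y+\theta_0$, isolating a maximizer in the second sum gives $\phi_+-\phi_-\le-d_1$.

*Drift.* Reversing the signs of all $n$ summands shows that

$$\Pr(g_c=l)\,\phi_-^l=\Pr(g_c=-l)\,\phi_+^l\qquad(l\ge1).$$

So if $\phi_+>\phi_-$, then $\mathbb E[g_c\mid|g_c|]\ge0$ almost surely. The denominator in Eq. (2) depends only on the absolute values of the gradients, and is at most $n+\varepsilon$. Conditioning on all these absolute values gives

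$$D_c\ge\frac{n(\phi_+-\phi_-)}{n+\varepsilon}.$$

The reverse inequality holds when $\phi_+<\phi_-$. Lemma 2(b) therefore applies for every $\zeta>0$. Thus $\max y-\min y\to0$, which means $p\to p^*$. □

*Remark 3* (networks). Let the logits come from any network with bounded gradients, and keep the positions independent. If $p=p^*$ in every context, Eq. (11) makes $(t,t')$ exchangeable given the context. The whole parameter gradient is then symmetric, so Adam's drift vanishes. We do not claim convergence for networks.

**Proposition 6** (the factor two).

*(a) Fix $\beta_1,\beta_2$ and a bounded variable $g$. If $D(g)=0$ for all $\varepsilon$ in some open interval, then $g$ is symmetric about zero.*

*(b) Take one context, $p=p^*$ and $\lambda_c\le1$. Let $\hat g_c$ be bounded, with a law that does not depend on $\varepsilon$, and suppose $\mathbb E[\hat g_c\mid\text{targets}]=g_c^{\rm CE}$. If its drift vanishes on an open interval of $\varepsilon$, then*

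$$\operatorname{Var}\hat g_c\ge2(1-\lambda_c)\operatorname{Var}g_c^{\rm CE}.$$

*Resampling with an empty tail meets these hypotheses and has variance $2\operatorname{Var}g_c^{\rm CE}$.*

*Proof.* (a) The drift is analytic in $\varepsilon>0$, so it vanishes identically. Expanding Eq. (2) in powers of $1/\varepsilon$ gives $\mathbb E[mv^l]=0$ for every integer $l\ge0$.

Suppose the odd moments of $g$ below order $2l+1$ vanish. In the $j$th term of $\mathbb E[mv^l]$, expand $v^l$ in powers of $(g^{(j)})^2$. By independence, only the highest power survives. Hence

$$0=\mathbb E[mv^l]=\delta^l\Big(\sum_j\alpha_j\beta_2^{jl}\Big)\mathbb Eg^{2l+1}.$$

By induction, all odd moments vanish. Moments determine a bounded law, so $g$ is symmetric.

(b) Here $g_c^{\rm CE}=\lambda_c-A_c$. By (a) and conditional Jensen,

$$\operatorname{Var}\hat g_c=2\,\mathbb E\big[(-\hat g_c)_+^2\big]\ge2\,\mathbb E\big[(A_c-\lambda_c)_+^2\big]=2\big(\operatorname{Var}A_c-\lambda_c^2\Pr(A_c=0)\big).$$

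The bound follows from $\operatorname{Var}A_c=\lambda_c(1-p_c^*)$ and $\Pr(A_c=0)\le1-p_c^*$.

With an empty tail, resampling gives $\hat g_c=A_c'-A_c$, where $A_c'$ is a copy of $A_c$ independent of the targets. This estimator is conditionally unbiased and symmetric, and its variance is $2\operatorname{Var}A_c$. □
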